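# Adaptive CSMA Has Size-Independent Queues at High Load in Task Processing Networks with Small Pairwise Overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive CSMA is a distributed scheduling algorithm with maximal throughput, but the general bounds on its convergence time and queue lengths are at least exponential in the network size. We overcome this, at loads close to 1, for task processing networks with diverse demands. Suppose that each task needs at most $d$ resources, each resource has load at most $1-2\epsilon$, and any two resources are demanded together at a rate at most $c\,\epsilon^d/(d^6\log^2(1/\epsilon))$, where $c$ is a small absolute constant. The topology is otherwise arbitrary. With Poisson arrivals, we give an adaptive CSMA algorithm, using only $d$, $\epsilon$ and local measurements, under which every queue has time-averaged expected length at most $4/\epsilon$ after a polynomial time. The key result is that the maximum-entropy CSMA chain has relaxation time at most 2, and that any $d$ resources are idle almost independently. For $d\ge3$, the relaxation time can be exponential if the allowed overlap is raised to order $\epsilon^{d-3/2}$.**

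***Index Terms*—Distributed scheduling, CSMA, queue length, spectral gap, maximum entropy, hypergraph matching**

## I. Introduction

In many systems a task must hold several resources at once. A transaction locks several records, and a connection occupies several channels. A scheduler for such a system should keep the resources highly utilized and the queues short, preferably without central coordination.

Jiang and Walrand [1], [2] showed that a simple random-access rule solves the utilization part of this problem. Each type of task tries to seize its resources after a random backoff. It raises its "transmission aggressiveness" (TA) when it receives too little service, and lowers it otherwise. With suitable step sizes, the TA's converge to the dual variables of a maximum-entropy problem (see also [3]). The proof in [1] uses a mixing-time bound that is exponential in the number of queues. That paper closes by asking what can be gained in networks with structure.

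Some structure is needed, since low-delay scheduling is computationally hard in general [4]. For conflict graphs of maximum degree $\Delta$, Jiang, Leconte, Ni, Srikant and Walrand [5] proved logarithmic queue bounds with fixed TA's and polynomial bounds with adaptive TA's, within a fraction $1/\Delta$ of the capacity region. Guarantees near full load have relied on special geometry, such as complete graphs [5], graphs of polynomial growth [6] and grids [7]. In the last two cases the CSMA chain is periodically partitioned or reset.

This paper treats the task processing problem of [1] with no geometric assumption. We require instead that the *overlap*, the largest rate at which two given resources are demanded together, be small. How small depends only on the slack $\epsilon$ in the resource loads and on the number $d$ of resources per task: it is $\epsilon^d$, up to logarithmic factors and a power of $d$. Under this condition we prove the following.

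(i) At the TA vector that delivers the desired rates, the CSMA chain has relaxation time at most 2. The TA of *every* type is close to an explicit local expression (Theorem 1).

(ii) With Poisson arrivals, a distributed algorithm that knows only $d$ and $\epsilon$ finds this vector. After a time polynomial in the number of types, the inverse of the smallest rate and $\epsilon^{-d}$, every queue has time-averaged expected length at most $4/\epsilon$ (Theorem 2).

We also show that, for $d\ge3$, the exponent $d$ in the overlap condition for (i) is within $3/2$ of the best possible (Theorem 3). Finally, the explicit expression cannot replace feedback: used directly, it can leave a heavily loaded resource almost always idle (Proposition 1).

The required backoff rates lie far beyond the range of the coupling argument in [5]. We use instead a known spectral-gap criterion [8]–[11]. It is a condition on the backoff rates, which here are unknown and depend on the whole network. The main new step is to bound them. We show that a spectral gap makes resources nearly independent, and that near independence improves the bound on the backoff rates from which the gap was derived. This lets us raise the load continuously from zero without losing either property.

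Section II gives the model. Section III presents the algorithm and proves the main theorems. Section IV gives the two negative results, and Section V concludes. Supporting proofs are in Section VI.

## II. Basic Model and Problem Statement

### A. Task Processing Model

There are a finite set $\mathcal B$ of resources and $K$ types of tasks. While type $k$ is active, it holds a nonempty set $\mathcal B_k\subseteq\mathcal B$ exclusively. We assume $|\mathcal B_k|\le d$, where $d\ge2$. Write $k\ni j$ if $j\in\mathcal B_k$, and $k\sim l$ if $\mathcal B_k\cap\mathcal B_l\ne\emptyset$. In particular $k\sim k$.

A state is a vector $x\in\{0,1\}^K$ whose active types hold disjoint sets, and $\Omega$ is the set of states. Let $F_k(x)=1$ if all resources in $\mathcal B_k$ are idle, and $F_k(x)=0$ otherwise.

Tasks of type $k$ arrive as a Poisson process of rate $\lambda_k>0$, independently across types. Each brings one unit of work. The queue length $Q_k(t)$ is the unfinished work, with $Q_k(0)=0$. It drains at rate 1 while type $k$ is active. As in [1], work is treated as fluid, and an active type with an empty queue performs dummy work.

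### B. Queue-Length Objective

For a positive vector $\mu\in\mathbb R^K$, define the *load* of resource $j$ and the *overlap* by
$$\rho_j(\mu)=\sum_{k\ni j}\mu_k,\qquad \delta(\mu)=\max_{i\ne j}\sum_{k\ni i,j}\mu_k .$$
We call $\mu$ *strictly feasible* if it lies in the interior of the convex hull of $\Omega$. Our objective is a bound on every queue that is independent of the network size, when the loads are close to 1.

Fix $0<\epsilon\le1/2$ and $\delta>0$. Logarithms are natural. Our condition on these parameters is
$$\eta:=80\,d^2(\log b)\sqrt{b\delta}\le\tfrac12,\qquad\text{where } b:=2\epsilon^{-d}.\tag{1}$$
It holds if $\delta\le c\,\epsilon^d/(d^6\log^2(1/\epsilon))$ for a small absolute constant $c$. We have not optimized constants.

For example, if two distinct types never share more than one resource, the overlap is at most $\max_k\mu_k$. As another example, suppose tasks choose $d$-subsets of $n$ resources with probabilities within a constant factor of uniform. For fixed $d$ the overlap is then $O(1/n)$, and (1) permits loads $1-n^{-1/d+o(1)}$.

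## III. A Distributed CSMA Algorithm and Its Queue Lengths

Let $\mathbf r\in\mathbb R^K$ be the TA vector and $R_k=e^{r_k}$. Type $k$ becomes active at rate $R_kF_k(x)$ and becomes inactive at rate 1. With $\nabla_kf(x)=f(x+\mathbf e_k)-f(x)$, the generator is
$$L_{\mathbf r}f(x)=\sum_kR_kF_k(x)\nabla_kf(x)+\sum_kx_k[f(x-\mathbf e_k)-f(x)].$$
The chain is reversible, with stationary distribution $\pi_{\mathbf r}(x)\propto\exp(\mathbf r\cdot x)$. Under this distribution, for every function $g$,
$$E[x_k\,g(x-\mathbf e_k)]=E[R_kF_k(x)\,g(x)].\tag{2}$$
The service rate of type $k$ is $s_k(\mathbf r)=E[x_k]$. Let $q(S)$ be the stationary probability that all resources in $S$ are idle, and put $p_j=q(\{j\})$. Then
$$s_k=R_k\,q(\mathcal B_k),\qquad p_j=1-\rho_j(\mathbf s).\tag{3}$$
The Dirichlet form is
$$\mathcal E(f)=-E[fL_{\mathbf r}f]=\sum_kE[R_kF_k(\nabla_kf)^2].$$
The spectral gap $\gamma(\mathbf r)$ is the largest constant with $\gamma(\mathbf r)\operatorname{Var}f\le\mathcal E(f)$ for all $f$. Its inverse is the relaxation time.

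### A. The Ideas Behind the Algorithm

The Jacobian of $\mathbf s(\mathbf r)$ is the covariance matrix of $x$. By a standard property of exponential families [12, Ch. 3], $\mathbf s$ is a diffeomorphism from $\mathbb R^K$ onto the set of strictly feasible vectors. If $\mathbf s(\mathbf r^*)=\mu$, then $\pi_{\mathbf r^*}$ has maximal entropy among distributions with mean $\mu$. The following theorem describes $\mathbf r^*$. Feasibility is one of its conclusions.

**Theorem 1:** Assume (1). Let $\mu$ be positive, with $\rho_j(\mu)\le1-\epsilon$ for all $j$ and $\delta(\mu)\le\delta$. Then there is a unique $\mathbf r^*$ with $\mathbf s(\mathbf r^*)=\mu$, and the following hold.

(i) Under $\pi_{\mathbf r^*}$, every set $S$ of at most $d$ resources satisfies
$$e^{-\eta}\le\frac{q(S)}{\prod_{j\in S}(1-\rho_j(\mu))}\le e^{\eta}.$$

(ii) For every type $k$, we have $|r_k^*-\log\hat R_k|\le\eta$, where
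$$\hat R_k:=\frac{\mu_k}{\prod_{j\in\mathcal B_k}(1-\rho_j(\mu))}.\tag{4}$$
Moreover, $\mu_k\le R_k^*\le b\mu_k$.

(iii) If $R_k\le2b\mu_k$ for all $k$, then $\gamma(\mathbf r)\ge1-\eta\ge1/2$. In particular, this holds at $\mathbf r^*$.

*Remark 1:* View the sets $\mathcal B_k$ as the edges of a hypergraph. If $\nu$ is a fractional matching with overlap at most $\delta$, apply the theorem to $(1-\epsilon)\nu$ on its support. It gives a random matching containing each edge $k$ with probability exactly $(1-\epsilon)\nu_k$. Hence some matching has size at least $(1-\epsilon)\sum_k\nu_k$. This consequence is known: it is Kahn's fractional form of the Frankl–Rödl–Pippenger theorem [13] (see also [14]). Our proof uses neither that theorem nor the semi-random "nibble" method behind it.

### B. TA Adjustment Algorithm

The algorithm modifies Algorithm 2 of [1]. It aims at the service rates $(1+\epsilon)\lambda$, and scales each type's step and range by its measured arrival rate. Write $[y]_u^v=\min\{v,\max\{u,y\}\}$.

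**Algorithm 1:** Set $\mathbf r(0)=\mathbf 0$ and $\alpha=1/(4b)$. Period $i=1,2,\dots$ has length $i$ and uses the TA vector $\mathbf r(i-1)$. Let $\lambda_k'(i)$ be the empirical arrival rate of type $k$ in that period, and $s_k'(i)$ the fraction of the period during which it is active. At the end of the period, type $k$ computes
$$\mu_k'(i)=\big[(1+\epsilon)\lambda_k'(i)\big]_{1/i}^{1},$$
$$r_k(i)=\Big[r_k(i-1)+\alpha\Big(1-\frac{s_k'(i)}{\mu_k'(i)}\Big)\Big]_{\log\mu_k'(i)}^{\log\mu_k'(i)+\log b}.\tag{5}$$

No messages are exchanged. The only parameters are $d$ and $\epsilon$.

**Theorem 2:** Assume (1), $\rho_j(\lambda)\le1-2\epsilon$ for all $j$, and $\delta(\lambda)\le\delta/2$. Let $\mathbf r^*$ be given by Theorem 1 for $\mu=(1+\epsilon)\lambda$, and put
$$\Lambda=\frac{Kb}{\min_k\lambda_k}.$$
There is an absolute constant $C$ such that, under Algorithm 1 and from any initial activity state, the following hold.

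(i) For $i\ge\Lambda^C$,
$$\Pr\big(\|\mathbf r(i)-\mathbf r^*\|_\infty>i^{-1/4}\big)\le\exp(-i^{1/5}).$$
In particular, $\mathbf r(i)\to\mathbf r^*$ with probability 1.

(ii) For every type $k$ and every $t\ge\Lambda^C$,
$$\frac1t\int_0^tE[Q_k(u)]\,du\le\frac4\epsilon .$$

*Remark 2:* A private server of constant speed $(1+\epsilon)\lambda_k$ would give type $k$ a stationary mean workload of $1/(2\epsilon)$. So contention with an arbitrarily large network costs at most a factor 8 against this benchmark. The bound concerns backlog. The corresponding scale of waiting times is $1/(\epsilon\lambda_k)$.

### C. Proof of Theorem 1

The proof has three parts: a spectral estimate, a self-improving independence estimate, and a continuity argument. Write $\mathbf R=(R_k)$.

**Lemma 1:** For every network and every $\mathbf r$,

(i) $\gamma(\mathbf r)\ge1-\binom d2\delta(\mathbf R)$;

(ii) for every $\mathbf a\in\mathbb R^K$,
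$$\operatorname{Var}(\mathbf a\cdot x)\ge\frac{\sum_ks_ka_k^2}{1+d\max_j\rho_j(\mathbf R)}.$$

Part (i) is an instance of the criterion of Chen, Chen, Chen, Yin and Zhang [10]. Appendix VI-A gives a direct proof by the Bochner method of [8], [9], [11].

The next lemma is the main step. It says that independence within a factor 2 forces independence within the smaller factor $e^\eta$.

**Lemma 2:** Assume (1). Suppose that $\mathbf r$ satisfies $p_j\ge\epsilon$ for all $j$, $\delta(\mathbf s(\mathbf r))\le\delta$, and
$$q(\mathcal B_k)\ge\tfrac12\prod_{j\in\mathcal B_k}p_j\quad\text{for all }k.\tag{6}$$
Then $\big|\log\big(q(S)/\prod_{j\in S}p_j\big)\big|\le\eta$ whenever $|S|\le d$.

*Proof:* Put
$$\kappa=b\delta,\qquad m=2\log b>4,\qquad\theta=md\sqrt\kappa=\frac{\eta}{40d}\le\frac1{160}.$$
Thus $d^2\kappa\le1$ and $md\kappa\le\theta$. By (3) and (6), $R_k\le2s_k/\prod_{j\in\mathcal B_k}p_j\le bs_k$. Hence $\rho_j(\mathbf R)\le b$ and $\delta(\mathbf R)\le\kappa$.

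Fix a resource $v$, and let $w_k=p_vR_k$ for $k\ni v$. Then $w_k\le\epsilon bs_k$, so
$$\sum_{k\ni v}w_k\le\epsilon b,\qquad\sum_{k\ni v,u}w_k\le\epsilon\kappa\quad(u\ne v).\tag{7}$$
Let $\Pr_v$ and $E_v$ refer to $\pi_{\mathbf r}$ conditioned on $v$ being idle. This is the stationary distribution of the subnetwork of types that do not use $v$. By Lemma 1(i),
$$\operatorname{Var}_v g\le2\sum_{l\not\ni v}E_v[R_lF_l(\nabla_lg)^2]\quad\text{for all }g.\tag{8}$$

For each resource $u$, define the normalized rate at which it is seized,
$$Y_u=p_u\sum_{k\ni u}R_kF_k .$$
It vanishes unless $u$ is idle, and $E_uY_u=1-p_u$ by (3). Let
$$M=\max\Big\{1,\ \max_u(E_uY_u^m)^{1/m}\Big\}.$$
This is finite because the network is finite. All norms below are taken under $\Pr_v$.

*Step 1: the increments of $Y_v$.* Suppose $v$ is idle, $l\not\ni v$ and $F_l=1$. By (7),
$$|\nabla_lY_v|=\sum_{k\ni v,\ k\sim l}w_kF_k\le d\epsilon\kappa.\tag{9}$$
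Let $\Gamma=\sum_{l\not\ni v}R_lF_l(\nabla_lY_v)^2$. Bound one factor in each square by $d\epsilon\kappa$ and expand the other. Since $\sum_{l\ni u}R_lF_l\le Y_u/\epsilon$,
$$\Gamma\le d\kappa\sum_{k\ni v}\ \sum_{u\in\mathcal B_k\setminus\{v\}}w_kF_kY_u\le d\kappa\,(dY_v)^{1-1/m}G^{1/m}.$$
The second step is Hölder's inequality, with
$$G=\sum_{k\ni v}\ \sum_{u\in\mathcal B_k\setminus\{v\}}w_kY_u^m .$$
We have $E_vY_u^m\le E[Y_u^m]/p_v\le M^m/\epsilon$, so (7) gives $E_vG\le dbM^m$. By Cauchy–Schwarz,
$$E_v\Gamma^{m/2}\le(d\kappa)^{m/2}\big[(dM)^{m-1}\,dbM^m\big]^{1/2}\le(d^2\kappa M^2)^{m/2}\,b^{1/2}.$$
As $b^{1/m}=\sqrt e$, this says that
$$\|\Gamma\|_{m/2}\le\sqrt e\,d^2\kappa M^2.\tag{10}$$

*Step 2: concentration of $Y_v$.* We derive a moment bound from (8), in the manner of [15]. Let $f$ be $Y_v$ minus one of its medians under $\Pr_v$. Put $\sigma=\|f\|_m$ and $g=\operatorname{sign}(f)|f|^{m/2}$. Zero is a median of $g$, so $(E_vg)^2\le\operatorname{Var}_vg$. By (9),
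$$|\nabla_lg|\le\frac m2(|f|+d\kappa)^{m/2-1}|\nabla_lY_v|.$$
Therefore (8) and Hölder's inequality give
$$\sigma^m\le2\operatorname{Var}_vg\le m^2E_v\big[(|f|+d\kappa)^{m-2}\Gamma\big]\le m^2(\sigma+d\kappa)^{m-2}\|\Gamma\|_{m/2}.$$
If $\sigma\ge md\kappa$, then $(\sigma+d\kappa)^{m-2}\le e\sigma^{m-2}$, and (10) yields $\sigma\le e^{3/4}\theta M$. Otherwise $\sigma\le\theta$. In both cases
$$\|Y_v-E_vY_v\|_m\le2\sigma\le5\theta M.$$
This holds for every $v$, and $E_vY_v\le1$. Thus $M\le1+5\theta M$, which implies $M\le2$. We conclude that
$$\|Y_v-(1-p_v)\|_m\le10\theta\quad\text{for every }v.\tag{11}$$

*Step 3: conditioning on other resources.* We show by induction that
$$\Big|\log\frac{q(S)}{\prod_{j\in S}p_j}\Big|\le40\theta|S|\quad\text{for }|S|\le d.$$
This proves the lemma, because $40\theta d=\eta$. The case $S=\emptyset$ is trivial. Assume the claim for $S$, with $|S|\le d-1$, and let $v\notin S$. Split according to which type holds $v$ and use (2):
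$$\frac{q(S)}{q(S\cup\{v\})}=1+\sum_{k\ni v,\ \mathcal B_k\cap S=\emptyset}R_k\,E_v[F_k\mid S\text{ idle}].\tag{12}$$
The right side is at most $1+b$. The induction hypothesis gives $q(S)\ge\epsilon^{d-1}/2\ge2/b$. Hence
$${\Pr}_v(S\text{ idle})\ge q(S\cup\{v\})\ge b^{-2}=e^{-m}.$$
By (11) and Hölder's inequality,
$$\big|E_v[Y_v\mid S\text{ idle}]-(1-p_v)\big|\le10e\theta.$$
Now multiply (12) by $p_v$. The right side becomes $p_v+E_v[Y_v\mid S\text{ idle}]$, less the terms for which $\mathcal B_k$ meets $S$. By (7), those terms total at most $d\kappa\le\theta$. So
$$\Big|\frac{p_v\,q(S)}{q(S\cup\{v\})}-1\Big|\le29\theta<\frac14 .$$
The logarithm of this ratio is therefore at most $40\theta$ in absolute value, which completes the induction. ■

We now prove Theorem 1. Let $\mathcal T$ be the set of $\tau\in(0,1]$ such that $\tau\mu=\mathbf s(\mathbf r)$ for some $\mathbf r$ satisfying (6). For such $\mathbf r$, the other hypotheses of Lemma 2 hold by (3).

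*The set $\mathcal T$ is nonempty.* The convex hull of $\Omega$ contains $\mathbf 0$ and all $\mathbf e_k$, so $\tau\mu$ is strictly feasible for small $\tau$. If also $\tau\le1/(2d)$, a union bound gives $q(\mathcal B_k)\ge1-d\tau\ge1/2$, which implies (6).

*It is closed in $(0,1]$.* For $\tau\in\mathcal T$, (3) and (6) give $\tau\mu_k\le R_k\le b\tau\mu_k$. If points of $\mathcal T$ converge to a positive limit, their TA vectors thus have a convergent subsequence. Both defining conditions pass to the limit.

*It is open in $(0,1]$.* Since $e^{-\eta}>1/2$, Lemma 2 shows that (6) holds strictly at every point of $\mathcal T$. The strictly feasible set is open and $\mathbf s^{-1}$ is continuous, so (6) persists nearby.

Hence $1\in\mathcal T$, and $\mathbf r^*$ exists. It is unique because $\mathbf s$ is injective. Lemma 2 gives (i), and (3) then gives (ii). Finally, $R_k\le2b\mu_k$ for all $k$ implies $\gamma(\mathbf r)\ge1-d^2b\delta\ge1-\eta$ by Lemma 1(i). ■

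In related work, Kahn and Kayll [16] proved bounded weights and approximate independence for maximum-entropy distributions on matchings of *graphs*. Theorem 1 is a counterpart for hypergraphs with small overlap. Formula (4) is the inverse of the Erlang fixed-point approximation for loss networks with unit capacities. That approximation is known to be asymptotically exact in certain highly symmetric networks with diverse routing [17], [18]. Other explicit expressions for CSMA rates come from the Bethe approximation [19] and from chordal conflict graphs [20]. We are not aware of an earlier error bound for (4) that holds for every type at high load, uniformly over size and topology.

### D. Proof of Theorem 2

The vector $\mu=(1+\epsilon)\lambda$ has loads at most $1-\epsilon$ and overlap at most $\delta$, so Theorem 1 applies. Note that $\Lambda\ge8$, and that $K$, $b$, $d$, $1/\epsilon$ and $1/\lambda_k$ are all at most $\Lambda$. Below, "poly" denotes a quantity bounded by a fixed power of $\Lambda$, and "large" means larger than a suitable fixed power of $\Lambda$. All these exponents are absolute.

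Define the boxes
$$\mathcal D=\{\mathbf r:\mu_k\le R_k\le b\mu_k\ \forall k\},\qquad\mathcal D'=\{\mathbf r:\mu_k/2\le R_k\le2b\mu_k\ \forall k\}.$$
Then $\mathbf r^*\in\mathcal D$, and the gap is at least $1/2$ throughout $\mathcal D'$. Let $\|\mathbf a\|_\mu^2=\sum_k\mu_ka_k^2$. The noiseless version of (5) is
$$\Phi_k(\mathbf r)=\big[r_k+\alpha(1-s_k(\mathbf r)/\mu_k)\big]_{\log\mu_k}^{\log\mu_k+\log b}.$$

**Lemma 3:** Let $\mathbf r\in\mathcal D'$.

(i) $\pi_{\mathbf r}(x)\ge e^{-\Lambda^2}$ for all $x\in\Omega$.

(ii) Let $0<y\le1/2$. From any initial state, the average of $x_k$ over a time $T$ differs from $s_k(\mathbf r)$ by more than $y$ with probability at most $2\exp(\Lambda^2-y^2T/4)$.

(iii) $\|\Phi(\mathbf r)-\mathbf r^*\|_\mu\le(1-\Lambda^{-6})\|\mathbf r-\mathbf r^*\|_\mu$.

The proof is in Appendix VI-B.

*Convergence.* Call period $i$ *good* if, for every $k$,

- $|\lambda_k'(i)-\lambda_k|\le i^{-1/3}$, and
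- $|s_k'(i)-s_k(\mathbf r(i-1))|\le i^{-1/3}$ in case $\mathbf r(i-1)\in\mathcal D'$.

Apply the Poisson Chernoff bound and Lemma 3(ii), conditionally on the past. For $i\ge8$, period $i$ fails to be good with probability at most $4K\exp(\Lambda^2-i^{1/3}/4)$.

If $i$ is large and period $i$ is good, then $|\mu_k'(i)-\mu_k|\le2i^{-1/3}$ for all $k$. Hence $\mathbf r(i)\in\mathcal D'$, whatever happened earlier. Clipping is 1-Lipschitz in its argument and in a translation of its interval. So if period $i-1$ is also good, then $\|\mathbf r(i)-\Phi(\mathbf r(i-1))\|_\mu\le\mathrm{poly}\cdot i^{-1/3}$. Lemma 3(iii) gives
$$\|\mathbf r(i)-\mathbf r^*\|_\mu\le(1-\Lambda^{-6})\|\mathbf r(i-1)-\mathbf r^*\|_\mu+\mathrm{poly}\cdot i^{-1/3}.$$

For large $i$, all of the periods $\lfloor i/2\rfloor,\dots,i$ are good except with probability at most $\exp(-i^{1/5})$. On that event we iterate the last inequality. Since $\|\cdot\|_\infty\le\sqrt\Lambda\,\|\cdot\|_\mu$,
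$$\|\mathbf r(i)-\mathbf r^*\|_\infty\le\mathrm{poly}\cdot\big[(1-\Lambda^{-6})^{i/2}+i^{-1/3}\big]\le i^{-1/4}.$$
This and the Borel–Cantelli lemma prove (i).

*Queue lengths.* Let $L_u$ be the generator in use at time $u$, and let $\zeta(u)$ be the $\ell_1$ distance between its backoff rates and $\mathbf R^*$. All these rates are at most $b$, so $\zeta(u)\le\Lambda$. At a large time $u$, at least $\sqrt u$ periods have been completed. By (i),
$$\Pr\big(\zeta(u)>\Lambda u^{-1/8}\big)\le\exp(-u^{1/10})\quad\text{for large }u.\tag{13}$$
In particular, $\int_0^tE\zeta(u)\,du\le\mathrm{poly}\cdot t^{7/8}$ for $t\ge1$.

Write $L^*$ and $\pi^*$ for the generator and stationary distribution at $\mathbf r^*$. If $\pi^*(\phi)=0$, then $h_\phi=-\int_0^\infty e^{uL^*}\phi\,du$ has mean zero and solves $L^*h_\phi=\phi$. The gap bound and Lemma 3(i) give
$$\|e^{uL^*}\phi\|_\infty\le\min\{1,e^{(\Lambda^2-u)/2}\}\|\phi\|_\infty.$$
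Consequently, with $L^2$ norms under $\pi^*$,
$$\|h_\phi\|_2\le2\|\phi\|_2,\qquad\|h_\phi\|_\infty\le(\Lambda^2+2)\|\phi\|_\infty,\qquad|L_uh_\phi-\phi|\le2\|h_\phi\|_\infty\zeta(u).\tag{14}$$

Fix $k$, write $Q=Q_k$, and let $h=h_\phi$ for $\phi=x_k-\mu_k$. Consider the Lyapunov function
$$V=\tfrac12Q^2+Qh(x).$$
Its drift at time $u$ is
$$\lambda_k\big(Q+\tfrac12+h\big)-x_k1_{\{Q>0\}}(Q+h)+Q\,L_uh\ \le\ -\epsilon\lambda_kQ+\psi(x)+2\|h\|_\infty\zeta(u)Q,$$
where $\psi=\lambda_k/2+\lambda_kh+x_k|h|$. Initially $V=0$, and always $V\ge-\|h\|_\infty^2/2$. The queue is bounded by the number of arrivals, so Dynkin's formula applies and gives
$$\epsilon\lambda_k\int_0^tEQ\,du\le\mathrm{poly}+\int_0^tE\psi\,du+2\|h\|_\infty\int_0^tE[\zeta Q]\,du.\tag{15}$$

We bound the two integrals on the right. By (14), $\|h\|_2\le2\sqrt{\mu_k}$. Cauchy–Schwarz then gives
$$\pi^*(\psi)\le\lambda_k/2+2\mu_k\le\tfrac72\lambda_k.$$
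Apply Dynkin's formula to $h_{\psi-\pi^*(\psi)}$ and use (14). For $t\ge1$,
$$\int_0^tE\psi\,du\le\tfrac72\lambda_kt+\mathrm{poly}\cdot t^{7/8}.$$

Next, $E[Q(u)^2]\le(1+u)^2$. For large $u$, split according to the event in (13) and use Cauchy–Schwarz:
$$2\|h\|_\infty E[\zeta(u)Q(u)]\le\frac{\epsilon\lambda_k}{16}EQ(u)+\mathrm{poly}\cdot(1+u)\exp(-u^{1/10}/2).$$
The last term has integral at most poly. The times that are not large also contribute at most poly. Substituting in (15),
$$\tfrac{15}{16}\,\epsilon\lambda_k\int_0^tEQ\,du\le\tfrac72\lambda_kt+\mathrm{poly}\cdot t^{7/8}.$$
Since $\frac72\cdot\frac{16}{15}<4$, part (ii) follows for large $t$. ■

## IV. The Need for Small Overlap and for Feedback

Theorem 1 bounds the relaxation time by 2 when the overlap is somewhat below $\epsilon^d$. A modest reduction of this exponent allows exponentially slow relaxation, even at strictly feasible rates.

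**Theorem 3:** For each $d\ge3$ there are constants $C_d,\epsilon_d>0$ with the following property. For every $0<\epsilon\le\epsilon_d$ there is $c>0$ such that, for all large multiples $n$ of $d$, some network with $n$ resources and $d$ resources per type has a strictly feasible vector $\mu=\mathbf s(\mathbf r^*)$ with
$$\max_j\rho_j(\mu)\le1-\epsilon,\qquad\delta(\mu)\le C_d\,\epsilon^{\,d-d/(d-1)},\qquad\gamma(\mathbf r^*)\le e^{-cn}.$$

Note that $d/(d-1)\le3/2$. The theorem concerns relaxation time, and we do not claim a matching lower bound on queue lengths. The proof is in Appendix VI-C.

One might hope to avoid adaptation by using the rates (4), whose relative error tends to zero with $\delta$. However, small errors can be amplified across a large network.

**Proposition 1:** Let $d=3$ and $0<\epsilon\le1/4$. There are networks and vectors $\mu$, with all loads equal to $1-\epsilon$ and arbitrarily small overlap, in which the backoff rates (4) keep some resource busy with stationary probability at most $25\epsilon^3$.

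The proof, in Appendix VI-D, adapts the unstable tree recursion with which Lee [21] disproved Kahn's conjecture on uniformly random hypergraph matchings. (See [22], [23] for later work on random matchings in regular hypergraphs.) Thus, at small overlap, service rates determine backoff rates locally, while backoff rates need not determine service rates locally.

## V. Conclusion

In task processing networks that satisfy the overlap condition (1), the maximum-entropy CSMA chain relaxes in constant time at loads up to $1-\epsilon$. With Poisson arrivals and loads up to $1-2\epsilon$, a distributed algorithm brings every time-averaged expected queue below $4/\epsilon$ in polynomial time. Neither result restricts the topology in any other way.

Two questions remain. For $d\ge3$, the overlap exponent at which exponentially slow relaxation becomes possible lies between $d-d/(d-1)$ and $d$, and we do not know its value. Also, our bound on the transient is polynomial in the number of types, and a logarithmic dependence may be achievable.

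## VI. Appendices

### A. Proof of Lemma 1

Write $L=L_{\mathbf r}$. Let $L^{(k)}$ be the generator of the subnetwork of types $l\not\sim k$. Its stationary distribution is $\pi_{\mathbf r}(\cdot\mid F_k=1)$. On $\{F_k=1\}$, subtracting $Lf(x)$ from $Lf(x+\mathbf e_k)$ gives
$$\nabla_kLf=L^{(k)}\nabla_kf-\nabla_kf-\sum_{l\sim k}R_lF_l\nabla_lf .$$
Put $v_k=R_kF_k\nabla_kf$. By reversibility, $E(Lf)^2=-\sum_kE[v_k\nabla_kLf]$. Each term $-E[v_kL^{(k)}\nabla_kf]$ is a positive multiple of the Dirichlet form of $\nabla_kf$ in the subnetwork. It is therefore nonnegative, and it vanishes when $f$ is linear. Hence
$$E(Lf)^2\ge\mathcal E(f)+E\sum_{k\sim l}v_kv_l,\tag{16}$$
with equality for linear $f$. The sum is over ordered pairs, including $k=l$. We also have
$$|v_kv_l|\le\tfrac12R_kR_l\big[F_k(\nabla_kf)^2+F_l(\nabla_lf)^2\big].\tag{17}$$

(i) With $n_{kl}=|\mathcal B_k\cap\mathcal B_l|$,
$$\sum_{k\sim l}v_kv_l=\sum_j\Big(\sum_{k\ni j}v_k\Big)^2-\sum_{k,l}(n_{kl}-1)_+v_kv_l .$$
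For each $k$,
$$\sum_l(n_{kl}-1)_+R_l\le\sum_l\binom{n_{kl}}2R_l\le\binom d2\delta(\mathbf R).$$
So (16) and (17) give $E(Lf)^2\ge\big(1-\binom d2\delta(\mathbf R)\big)\mathcal E(f)$. Taking $f$ to be an eigenfunction of $-L$ with eigenvalue $\gamma(\mathbf r)>0$ proves (i).

(ii) For $f=\mathbf a\cdot x$ we have $\mathcal E(f)=\sum_ks_ka_k^2$. Equality in (16), together with (17), gives
$$E(Lf)^2\le\big(1+d\max_j\rho_j(\mathbf R)\big)\mathcal E(f).$$
Since $E[Lf]=0$, Cauchy–Schwarz gives $\mathcal E(f)^2\le\operatorname{Var}(f)\,E(Lf)^2$. These two inequalities prove (ii). ■

### B. Proof of Lemma 3

(i) The normalizing constant is at most $\prod_k(1+R_k)$. Thus
$$\pi_{\mathbf r}(x)\ge\prod_k\frac{\min\{1,R_k\}}{1+R_k}\ge(3\Lambda)^{-K}\ge e^{-\Lambda^2}.$$

(ii) We use the standard spectral argument (see [24]). Let $g=\pm(x_k-s_k)$, so that $|g|\le1$ and $\|g\|_2\le1/2$. Let $0<\beta\le1/4$. If $\|f\|_2=1$ and $f_0=f-Ef$, then
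$$\beta E[gf^2]-\mathcal E(f)\le\beta\|f_0\|_2+\big(\beta-\tfrac12\big)\|f_0\|_2^2\le\beta^2 .$$
So the self-adjoint operator $L_{\mathbf r}+\beta g$ has largest eigenvalue at most $\beta^2$. By the Feynman–Kac formula, from any initial state $x$,
$$E_x\exp\Big(\beta\int_0^Tg\,du\Big)\le\pi_{\mathbf r}(x)^{-1/2}e^{\beta^2T}.$$
Take $\beta=y/2$, and apply Markov's inequality and (i).

(iii) Let $H$ be the average over $\tau\in[0,1]$ of the covariance matrix of $x$ at $\mathbf r^*+\tau(\mathbf r-\mathbf r^*)$. Then $\mathbf s(\mathbf r)-\mu=H(\mathbf r-\mathbf r^*)$. The segment lies in $\mathcal D'$, where the gap is at least $1/2$ and $s_k\le R_k\le2b\mu_k$. Hence
$$\mathbf a^TH\mathbf a\le4b\|\mathbf a\|_\mu^2 .$$

For a lower bound, note that $\|\mathbf r-\mathbf r^*\|_1\le K\log(4b)\le\Lambda$. For $\tau\le1/\Lambda$, the stationary distribution on the segment is thus pointwise at least $e^{-1}\pi_{\mathbf r^*}$. Its variances are then at least $e^{-1}$ times those under $\pi_{\mathbf r^*}$. By Lemma 1(ii),
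$$\mathbf a^TH\mathbf a\ge\frac{\|\mathbf a\|_\mu^2}{e\Lambda(1+db)}.$$

The matrix $\alpha\operatorname{diag}(\mu)^{-1}H$ is self-adjoint for the inner product of $\|\cdot\|_\mu$. By the two bounds, its eigenvalues lie in $[\Lambda^{-6},1]$. So the step before clipping reduces the distance to $\mathbf r^*$ by the factor $1-\Lambda^{-6}$. Clipping cannot increase this distance, since $\mathbf r^*\in\mathcal D$. ■

### C. Proof of Theorem 3

Put $a=5\epsilon$, $\varphi=a^{d/(d-1)}$ and $z=e^3/\varphi$. Divide $n=dN$ resources into $N$ blocks of size $d$. For each block, create a *block type* with backoff rate $z$. In addition, for each $d$-subset of the resources, create a *background type* with backoff rate
$$w=a^{-d}\Big/\binom{n-1}{d-1}.$$
Let $\mathbf r^*$ be this TA vector and $\mu=\mathbf s(\mathbf r^*)$, which is strictly feasible. Throughout, $a$ is small in terms of $d$, and $N\to\infty$ with $a$ fixed.

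Let $Z(h)$ be the normalizing constant of the background types alone on $h$ resources. For $h\ge d$,
$$w\binom{h-1}{d-1}Z(h-d)\le Z(h)\le\exp\Big(w\binom hd\Big).\tag{18}$$
The lower bound counts the states in which a given resource is busy, and the upper bound ignores conflicts. The states with exactly $\ell$ inactive block types have total weight
$$W_\ell=\binom N\ell z^{N-\ell}Z(d\ell).$$

*Overlap.* Let $J$ be the number of active block types, and put $\beta=(ed)^{d-1}za^d$. Apply the lower bound in (18) repeatedly, and use $N(N-1)\cdots(N-j+1)\ge(N/e)^j$. This gives
$$\Pr(J=j)\le\frac{W_{N-j}}{W_N}\le\binom Nj(za^d)^j\prod_{i=0}^{j-1}\Big(\frac{dN}{N-i}\Big)^{d-1}\le\binom Nj\beta^j .$$
The last expression is at most $e^{-j}$ when $j\ge e^2\beta N$. Hence
$$EJ\le e^2\beta N+1.\tag{19}$$
By symmetry, each block type has service rate $EJ/N$. The background types add at most $w\binom{n-2}{d-2}=o(1)$ to the overlap. So $\delta(\mu)\le8\beta\le C_d\,\epsilon^{d-d/(d-1)}$ for large $N$. Note that $\beta\to0$ as $a\to0$, because $d\ge3$.

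*Load.* Let $I$ be the number of idle resources, $U$ the number of active background types, and $y=I/(an)$. By (2),
$$EU=w\,E\binom Id,\qquad E[U(U-1)]=w^2E\Big[\binom Id\binom{I-d}d\Big].$$
Since $w\binom nd=a^{-d}N$ and $U\le N$, it follows that
$$EU/N=Ey^d+o(1),\qquad Ey^{2d}\le1+o(1).$$
The identity $ay+U/N+J/N=1$ and (19) now give $Ey^d\ge1/2$, for small $a$ and large $N$. By Cauchy–Schwarz,
$$\tfrac14\le Ey\cdot Ey^{2d-1}\le(1+o(1))\,Ey.$$
So $Ey\ge1/5$ for large $N$. By symmetry, each resource is idle with probability $aEy\ge\epsilon$.

*Gap.* Let $\ell=\lceil\varphi N\rceil$. For large $N$,
$$w\binom{d\ell}d\le a^{-d}N\Big(\frac\ell N\Big)^d=\ell\Big(\frac{\ell}{\varphi N}\Big)^{d-1}\le\frac{3\ell}2 .$$
The upper bound in (18) then gives
$$\frac{W_\ell}{W_0}\le\Big(\frac{eN}{\ell z}\Big)^\ell e^{3\ell/2}\le e^{-\ell/2}.$$
Let $\mathcal A=\{J\ge N-\ell\}$. By (19) and Markov's inequality, $\Pr(\mathcal A)\le1/2$. The chain can leave $\mathcal A$ only from states with $J=N-\ell$, and does so at rate at most $N$. Therefore
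$$\gamma(\mathbf r^*)\le\frac{\mathcal E(1_{\mathcal A})}{\operatorname{Var}1_{\mathcal A}}\le\frac{N\Pr(J=N-\ell)}{\Pr(J=N)/2}\le2Ne^{-\varphi N/2}.$$
This is at most $e^{-cn}$ for large $n$, with $c=\varphi/(4d)$. ■

### D. Proof of Proposition 1

Take an integer $D\ge2$. Put $\delta=(1-\epsilon)/(D+1)$ and $a=D\delta\ge1/2$. We build rooted networks $\mathcal N_h$ recursively.

The network $\mathcal N_0$ has one resource, used by one type of rate $a$. The network $\mathcal N_{h+1}$ has a new root and $D$ new types of rate $\delta$. Each new type uses the new root and the roots of two fresh copies of $\mathcal N_h$. The final network is built like $\mathcal N_{h+1}$, but with $D+1$ types at the top. All its loads equal $1-\epsilon$, and its overlap is $\delta$, which tends to zero as $D$ grows.

Formula (4) assigns backoff rate $a/\epsilon$ to the one-resource types and $\delta/\epsilon^3$ to the others. Let $y_h$ be the probability that the root is idle in $\mathcal N_h$ alone, with these backoff rates. With $c=a/\epsilon^3$ and $g(y)=1/(1+cy^2)$, we have
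$$y_0=g(\epsilon),\qquad y_{h+1}=g(y_h).$$
The function $g$ is strictly decreasing. Since $y_0=\epsilon/(1-\delta)>\epsilon$, we have $y_1<y_0$. By injectivity, no $y_h$ is a fixed point of $g$.

The unique fixed point $\bar y$ satisfies $\bar y+c\bar y^3=1$. So $\bar y\le c^{-1/3}<1/2$, and $|g'(\bar y)|=2(1-\bar y)>1$. Hence $y_h$ does not converge.

As $g\circ g$ is increasing, the even and odd subsequences are monotone. Their limits are distinct numbers $y<y'$ with
$$y(1+cy'^2)=1=y'(1+cy^2).$$
Subtracting gives $cyy'=1$, and then $y+y'=1$. Thus $y\le2/c\le4\epsilon^3$. Choose $h$ with $y_h\le5\epsilon^3$. The top resource of the final network is then busy with probability at most $(D+1)\delta\,y_h^2/\epsilon^3\le25\epsilon^3$. ■
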